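# Multiply Robust Federated Estimation When No Site Records All Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust methods for multi-site studies let sites record different covariates, but they need some site to record enough covariates to remove confounding. We ask what can be learned when no site does. Suppose that every $r$ confounders are recorded together somewhere, and that sites differ only through the variables they all record. We show that the usual working models then nearly identify the target effect, with an error bound that does not depend on the number of confounders or on their distribution. Under a logistic treatment model, the worst-case width of the identified set decays factorially in $r$, and we find its sharp asymptotic constant. Double robustness with a linear outcome model costs exactly one jointly recorded confounder. Adding a logistic outcome model slows the decay to a geometric rate, which we determine. We also construct a doubly robust estimator from site-level moments. Its worst-case sampling error is a fourth root of the inverse sample size, and we prove that this exponent cannot be improved.

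## 1 Introduction

Hospitals in a research network rarely record the same variables. Han, Shen and Zubizarreta [10] call this *covariate mismatch*, and they develop a multiply robust federated estimator that accommodates it. In their framework, treatment at each site is unconfounded given the covariates recorded at that site.

Mismatch can be more severe. One hospital may lack smoking status, a second body mass index, and a third income, although all three variables confound the treatment. Each site-specific estimator is then biased, including the one from the target site, and ensemble weights have no valid estimate on which to anchor. Yet the network has recorded every confounder, and even every pair of confounders. *Can a federation adjust for confounders that are never recorded together, and can it do so robustly?*

We show that the answer is governed by one integer, the largest $r$ such that every $r$ confounders are recorded together at some site. Without working models, a large $r$ does not prevent a constant bias. With the working models common in practice, the remaining ambiguity vanishes quickly as $r$ grows, *however many confounders there are*. Robustness now has a price in identification, and we determine that price for every combination of the three standard models.

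### 1.1 Related Work and Contributions

Most work on mismatched or missing confounders uses some observations with a complete adjustment set. This holds for transportation methods [10, 20], validation-sample methods [19], doubly robust missing-confounder methods [7], and the efficiency theory of [2]. Generalized meta-analysis [13] needs a reference sample containing all covariates. Multiple imputation [15] models the distribution of the missing covariates. We use no complete observations, no reference sample and no imputation model.

It is classical that linear regression needs only pairwise moments [9]; see [14, 16] for modern treatments. The closest work for nonlinear links is [12], which replaces a generalized linear likelihood by a Chebyshev polynomial, so that finitely many moments become approximately sufficient. Its guarantees for logistic coefficients are geometric upper bounds that depend on the dimension and on a curvature condition. Minimax estimation of logistic coefficients with missing covariates is studied in [5], whose lower bound also couples covariates so that small subsets are uninformative. These results concern regression coefficients. We give matching upper and lower bounds for a causal effect, with no curvature condition, when it is not known which working model is correct.

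We borrow two further ideas. The duality between matching low-order marginals and polynomial approximation, and its connection with secret sharing, is developed in [4]. Reweighting the logistic score to make it an entire function is familiar from measurement error models [11, 17]. The version we use is the exponential loss of [8].

The main new step concerns two laws that the federation cannot distinguish. The linear predictor of each is bounded under its own law but may be arbitrarily large under the other, so polynomial approximation on an interval does not directly compare them. Lemma B.2 makes the comparison with constants free of the dimension.

## 2 Preliminaries

There are $K$ sites with independent samples, and site $T=1$ is the target. An individual has a site indicator $R$, a binary treatment $A$, an outcome $Y\in[-1,1]$, and covariates $X=(V,U)$ with $U\in\mathbb R^p$. Every site records $O=(V,A,Y)$. Site $k$ also records $U_{S_k}$, where $S_k$ is a proper subset of $\{1,\dots,p\}$.

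The **strength** of the design $(S_1,\dots,S_K)$ is the largest $r$ such that every set of $r$ indices lies in some $S_k$. Thus $r<p$. We assume $r\ge2$.

Let $P$ be the target law of $(X,A,Y)$, with expectation $E$ and $L_2$ norm $\|\cdot\|$. Put $\pi(X)=P(A=1\mid X)$ and $m(X)=E(Y\mid X,A=1)$. We write $\boldsymbol\pi$ for $3.14\ldots$. Our assumptions are:

- **(A1)** (Consistency) $Y=Y(A)$.
- **(A2)** (Exchangeability given all covariates) $E\{Y(a)\mid X,A\}=E\{Y(a)\mid X\}$ in the target.
- **(A3)** (Positivity of treatment) $0<\pi(X)<1$ almost surely.
- **(A4)** (Missingness at random across sites) $U$ is independent of $R$ given $O$.
- **(A5)** (Positivity across sites) The target law of $O$ has a density $\zeta_k$ with respect to its law at site $k$.

Assumption (A4) lets sites differ in the joint law of $(V,A,Y)$, including their treatment rates. It does not appear in [10]. In exchange, we do not assume that any site is unconfounded given what it records.

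We study $\mu(P)=E\{m(X)\}$, which equals the target mean of $Y(1)$ by (A1)–(A3). The control arm is symmetric. Our upper bounds therefore double for the average treatment effect, and our lower bounds apply to it unchanged.

By (A4) and (A5), for bounded $h$,
$$E\{h(O,U_{S_k})\}=E\{\zeta_k(O)h(O,U_{S_k})\mid R=k\}.\tag{1}$$
So the federation identifies the target law of $(O,U_{S_k})$ for every $k$. Write $P\sim P'$ if these $K$ marginals agree. Two such laws, with the same positive density ratios, generate identically distributed data. The **width** of a model $\mathcal P$ is
$$W(\mathcal P)=\sup\{|\mu(P)-\mu(P')|:\ P,P'\in\mathcal P,\ P\sim P'\}.$$
Half the width is the smallest worst-case error attainable with unlimited data.

Call a function *additive* if it has the form $\sum_{j=1}^p f_j(V,U_j)$ with each $f_j$ bounded and measurable. No common bound or smoothness is imposed. Fix $\Lambda>0$ and let $\sigma(u)=1/(1+e^{-u})$. We consider three models, with all relations holding almost surely under the law in question.

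- **Logistic treatment**, $\mathcal P_{\rm trt}$: $\pi=\sigma(u)$ with $u$ additive and $|u|\le\Lambda$. The outcome regression is arbitrary.
- **Linear outcome**, $\mathcal P_{\rm lin}$: $m$ is additive. The propensity score is arbitrary.
- **Logistic outcome**, $\mathcal P_{\rm bin}$: $m=2\sigma(v)-1$ with $v$ additive and $|v|\le\Lambda$. The propensity score is arbitrary subject to $|\operatorname{logit}\pi|\le\Lambda$.

The last is logistic regression for an outcome coded $\pm1$. A multiply robust method must work over a union of such models. Define
$$\varepsilon_d=\min_{\deg q\le d}\ \max_{|x|\le1}|1-\sigma(\Lambda x)q(x)|,\qquad \rho=\frac{\boldsymbol\pi}{\Lambda}+\sqrt{1+\frac{\boldsymbol\pi^2}{\Lambda^2}},$$
and let $q_d$ be the minimizing polynomial. Appendix A shows that, as $d\to\infty$,
$$\varepsilon_d=\{2G+o(1)\}\frac{(\Lambda/2)^{d+1}}{(d+1)!},\qquad G=\exp\Big\{\frac1{\boldsymbol\pi}\int_0^{\boldsymbol\pi}\log\sigma(\Lambda\cos\theta)\,d\theta\Big\}.\tag{2}$$

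The following is our main result.

**Theorem 1.** *There are constants $c,C>0$, depending only on $\Lambda$, such that for every $p$ and every design of strength $r\ge2$:*

1. $W(\mathcal P_{\rm lin})=0$;
2. $2\varepsilon_r\le W(\mathcal P_{\rm trt})\le2\varepsilon_r(1+Cr2^{-r})$;
3. $\tfrac12\varepsilon_{r-1}\le W(\mathcal P_{\rm trt}\cup\mathcal P_{\rm lin})\le\max\{2\varepsilon_{r-1},W(\mathcal P_{\rm trt})\}$;
4. $c\rho^{-r}\le W(\mathcal P_{\rm bin})\le W(\mathcal P_{\rm trt}\cup\mathcal P_{\rm lin}\cup\mathcal P_{\rm bin})\le C\rho^{-r}$.

*If only $|\operatorname{logit}\pi|\le\Lambda$ is assumed, the width is at least $1-e^{-\Lambda}$.*

Part 1 is the classical pairwise-moment argument. The lower bound in part 2 uses two laws with the same propensity score, so asymptotically nothing is lost by not knowing that score.

Part 3 is the price of double robustness. Its upper bound equals $2\varepsilon_{r-1}$ for large $r$. Although the linear model alone identifies the effect exactly, admitting it as an alternative multiplies the width by a factor of order $r$. One more jointly recorded confounder repairs the loss.

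Part 4 shows that the same logistic link gives a much slower rate for the outcome than for the treatment. The reason is that $\sigma$ has complex poles while $1/\sigma$ has none. The next theorem makes this explanation general.

**Theorem 2.** *Replace $\sigma$ in $\mathcal P_{\rm trt}$ by a link $F$ that is real analytic on $[-\Lambda,\Lambda]$, with $0<F<1$ and $F'>0$ there. Let $W_r$ be the resulting width for any design of strength $r$. Then*
$$\limsup_{r\to\infty}W_r^{1/r}=1/\rho_F,$$
*where $\rho_F\in(1,\infty]$ is the supremum of the sums of semiaxes of ellipses with foci $\pm1$ to which $1/F(\Lambda x)$ extends analytically.*

The probit and complementary log-log distribution functions have complex zeros. Among these links and the logit, only the logit gives faster than geometric decay.

## 3 Site-specific Estimators

Since no site can estimate $\mu(P)$ by itself, sites report moments instead of effect estimates.

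### 3.1 Density Ratio Weighting

Each source site estimates $\zeta_k$ on held-out data. It may use the exponential tilt procedure of [10] with $O$ in place of $V$, for which the target shares only the means of some basis functions. We truncate $\widehat\zeta_k$ to $[0,Z]$, where $Z\ge1$, and set $\widehat\zeta_T=1$. Let
$$\omega=\max_kE\{|\widehat\zeta_k(O)-\zeta_k(O)|\mid R=k\},$$
with the fitted functions held fixed.

### 3.2 Moment Summaries

Let $z=(z_1,\dots,z_D)$ be features with $|z_l|\le1$, each depending on $V$ and at most one $U_j$. Every monomial $z^\iota$ of degree at most $r$ can be computed at some site $k$. For each $g\in\{1,A,AY\}$, one such site uses its $n_k$ remaining observations to report
$$\widehat L[gz^\iota]=\frac1{n_k}\sum_{i=1}^{n_k}\widehat\zeta_k(O_i)\,g_i\,z_i^\iota .$$
Extend $\widehat L$ linearly to formal polynomials in $z$, and put $\eta=\max_{g,\iota}|\widehat L[gz^\iota]-E(gz^\iota)|$. Let $n=\min_kn_k$. By (1), Hoeffding's inequality and a union bound, with probability at least $1-b$,
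$$\eta\le\omega+Z\sqrt{\frac{2\{r\log(D+1)+\log(6/b)\}}{n}}.\tag{3}$$

## 4 Federated Global Estimator

Let $\mathcal B\subset\mathbb R^D$ be compact and convex, with $\|\beta\|_1\le B$ and $|\beta^\top z|\le1$ almost surely for every $\beta\in\mathcal B$. The unit $\ell_1$ ball always qualifies. The working models are $\pi=\sigma(\Lambda\beta^\top z)$ and $m=\gamma^\top z$, with $\beta,\gamma\in\mathcal B$.

We fit the treatment model with the increasing functions
$$\psi_0(x)=e^{\Lambda x/2},\qquad\psi_1(x)=-e^{-\Lambda x/2}.$$
They form a valid score because, for any function $x$ of $X$,
$$E\{\psi_A(x)\mid X\}=2\cosh(\Lambda x/2)\{\sigma(\Lambda x)-\pi(X)\}.\tag{4}$$
Let $\Psi_a$ be the Chebyshev series of $\psi_a$ on $[-1,1]$ truncated at degree $r-1$, and let $H_a$ be an antiderivative of $\Psi_a$. The coordinating center computes any first-order stationary points $\widehat\beta$ and $\widehat\gamma$ of
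$$\min_{\beta\in\mathcal B}\widehat L\big[H_A(\beta^\top z)\big],\qquad\min_{\gamma\in\mathcal B}\widehat L\big[\tfrac12A(\gamma^\top z)^2-AY\gamma^\top z\big].\tag{5}$$
These objectives need not be convex, and global minimizers are not required. With $\widehat x=\widehat\beta^\top z$ and $\widehat v=\widehat\gamma^\top z$, the global estimator is
$$\widehat\mu_G=\widehat L\big[\widehat v+A\,q_{r-1}(\widehat x)(Y-\widehat v)\big].\tag{6}$$
This is an augmented inverse probability weighted estimator with a polynomial weight. It cannot in general be evaluated on any one individual, but each term of its expansion can be evaluated at some site.

## 5 Theoretical Guarantees

### 5.1 Federated Global Estimator

Let $\beta^*$ and $\gamma^*$ attain the approximation errors
$$a_\pi=\min_{\beta\in\mathcal B}\|\pi-\sigma(\Lambda\beta^\top z)\|,\qquad a_m=\min_{\gamma\in\mathcal B}\|m-\gamma^\top z\|.$$

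**Theorem 3.** *Assume (A1)–(A5) and $\pi\ge\sigma(-\Lambda)/2$. With $C$ depending only on $\Lambda$ and $B$,*
$$|\widehat\mu_G-\mu(P)|\le C\,(\varepsilon_{r-1}+a_\pi+\sqrt\eta)\,(a_m+\sqrt\eta).$$
*If also $\|\beta-\beta'\|_1\le\kappa\|(\beta-\beta')^\top z\|$ for all $\beta\in\mathcal B$ and $\beta'\in\{\beta^*,\gamma^*\}$, then*
$$|\widehat\mu_G-\mu(P)|\le C\{\eta+(\varepsilon_{r-1}+a_\pi+\kappa\eta)(a_m+\kappa\eta)\}.$$

The bound keeps the product form of double robustness. The absence of a complete site acts like an extra error $\varepsilon_{r-1}$ in the treatment model. If either model is correct and $\eta\le1$, the error is $O(\varepsilon_{r-1}+\sqrt\eta)$. By (3), the number of features enters only through a logarithm.

### 5.2 Lower Bound

For fixed, well-conditioned features and $\omega=O_p(n^{-1/2})$, the sampling error in Theorem 3 is $O_p(n^{-1/2})$. Without conditioning, the bound has order $n^{-1/4}$. This loss is unavoidable, even if individual records are pooled.

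**Theorem 4.** *Let $z=(1,U_1,\dots,U_p)$ with $|U_j|\le1$, let $\mathcal B$ be the unit $\ell_1$ ball, and let $\zeta_k\equiv1$. Let $\mathcal D$ be the set of laws with $\pi\ge\sigma(-\Lambda)/2$ and $\min(a_\pi,a_m)=0$. For every design of strength $r\ge2$ and every estimator $\widetilde\mu$ based on $N$ records in total,*
$$\sup_{P\in\mathcal D}E|\widetilde\mu-\mu(P)|\ge c\,\big\{(\Lambda/r)^r+r^{-1/2}N^{-1/4}\big\},$$
*where $c$ depends only on $\Lambda$. The second term remains valid over the laws with $a_m=0$.*

Thus the exponent $1/4$ is optimal, even in a model where the effect is exactly identified. The first term and $\varepsilon_{r-1}$ are both $r^{-r+O(r/\log r)}$. They differ by at most a factor $C(e/2)^r$, a gap we do not close for this $\ell_1$-constrained class.

## 6 Examples

### 6.1 Few Omissions per Covariate

If each covariate is missing from at most $b$ sites, then $r\ge\lfloor(K-1)/b\rfloor$. For instance, seven sites that lack seven disjoint blocks of covariates have strength six, whatever the block sizes. For $\Lambda=2$, which allows propensity scores from about $0.12$ to $0.88$, the bound $\varepsilon_d\le2\sum_{j>d}I_j(\Lambda)$ from Appendix A gives
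$$\varepsilon_3<0.13,\qquad\varepsilon_5<0.004,\qquad\varepsilon_7<0.00007 .$$

### 6.2 Random Covariate Mismatch

Suppose that each site records each covariate independently with a fixed probability $s\in(0,1)$. Let $K\to\infty$ with $p/\log K\to\infty$ and $\log p\le K^{1/3}$. A complete site exists with probability at most $Ks^p\to0$.

Put $r_K=\lfloor\log K/\{2\log(1/s)\}\rfloor$. The strength is below $r_K$ with probability at most $p^{r_K}e^{-\sqrt K}\to0$. A fixed set of $4(r_K+1)$ covariates is recorded together with probability at most $1/K$. So $r\asymp\log K$ with probability tending to one, and Theorem 1 gives
$$W(\mathcal P_{\rm trt}\cup\mathcal P_{\rm lin})\le K^{-c\log\log K},\qquad W(\mathcal P_{\rm bin})\ge K^{-C},$$
with constants depending on $s$ and $\Lambda$. The doubly robust width falls faster than every power of the number of sites.

## 7 Conclusion

A federation can nearly remove confounding by variables that none of its members records jointly. The order of the worst-case ambiguity depends on the design only through its strength, and the choice of working models decides whether it is zero, factorially small or geometrically small.

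Our results rely on (A4). The estimator also needs consistent density ratios and communicates up to $3(D+1)^r$ numbers. Natural next steps are to reduce this communication, to find the sharp constant in part 3 of Theorem 1, and to let unrecorded confounders affect treatment differently at different sites.

## References

[1] S. Bernstein. Sur les polynomes orthogonaux relatifs à un segment fini. *J. Math. Pures Appl.*, 9, 1930, and 10, 1931.

[2] T. B. Berrett. Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729, 2024.

[3] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[4] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[5] J. Ray Choudhury, K. A. Verchand, R. J. Samworth, and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.

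[6] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[7] K. Evans, I. Fulcher, and E. J. Tchetgen Tchetgen. A coherent likelihood parametrization for doubly robust estimation of a causal effect with missing confounders. arXiv:2007.10393, 2020.

[8] J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Annals of Statistics*, 28, 2000.

[9] M. Glasser. Linear regression analysis with missing observations among the independent variables. *JASA*, 59, 1964.

[10] L. Han, Z. Shen, and J. Zubizarreta. Multiply robust federated estimation of targeted average treatment effects. arXiv:2309.12600, 2023.

[11] Y. Huang and C. Y. Wang. Consistent functional methods for logistic regression with errors in covariates. *JASA*, 96, 2001.

[12] J. H. Huggins, R. P. Adams, and T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. arXiv:1709.09216, 2017.

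[13] P. Kundu, R. Tang, and N. Chatterjee. Generalized meta-analysis for multiple regression models across studies with disparate covariate information. *Biometrika*, 106, 2019.

[14] P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 40, 2012.

[15] M. Resche-Rigon, I. R. White, J. W. Bartlett, S. A. E. Peters, and S. G. Thompson. Multiple imputation for handling systematically missing confounders in meta-analysis of individual participant data. *Statistics in Medicine*, 32, 2013.

[16] B. M. Risebrow and T. B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

[17] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 1989.

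[18] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[19] S. Yang and P. Ding. Combining multiple observational data sources to estimate causal effects. *JASA*, 115, 2020.

[20] Z. Zeng, E. H. Kennedy, L. M. Bodnar, and A. I. Naimi. Efficient generalization and transportation. arXiv:2302.00092, 2023.

# APPENDIX

## A Polynomial approximation

Let $\mathsf T_j$ be the Chebyshev polynomials. For $f=\sum_jf_j\mathsf T_j$ on $[-1,1]$, write
$$f_{[d]}=\sum_{j\le d}f_j\mathsf T_j,\qquad\tau_d(f)=\sum_{j>d}|f_j|,\qquad\mathcal E_d(f)=\min_{\deg q\le d}\|f-q\|_\infty .$$
Since $|f_j|\le2\|f\|_\infty$, we have $\mathcal E_d(f)\ge|f_j|/2$ for $j>d$. We use four classical facts, in which $w$ is continuous and positive on $[-1,1]$.

- **(F1)** For continuous $f$, if $q$ minimizes $\|w(f-q)\|_\infty$ over degree at most $d$, then $w(f-q)$ attains its maximum modulus with alternating signs at $d+2$ points [3].
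- **(F2)** Suppose that the largest ellipse with foci $\pm1$ inside which $f$ is analytic has sum of semiaxes $\rho_0\in(1,\infty]$. Then $\limsup|f_j|^{1/j}=\limsup\mathcal E_d(f)^{1/d}=1/\rho_0$ [6, 18].
- **(F3)** $e^{ax}=I_0(a)+2\sum_{j\ge1}I_j(a)\mathsf T_j(x)$, where $I_j(a)=\sum_{k\ge0}(a/2)^{j+2k}/\{k!(j+k)!\}$.
- **(F4)** $\min_{\deg q<j}\|w(\mathsf T_j-q)\|_\infty\to\exp\{\boldsymbol\pi^{-1}\int_0^{\boldsymbol\pi}\log w(\cos\theta)\,d\theta\}$ as $j\to\infty$ [1].

**The inverse propensity.** Let $\alpha(x)=1/\sigma(\Lambda x)=1+e^{-\Lambda x}$ and $w=1/\alpha$. Then $\varepsilon_d=\min_q\|w(\alpha-q)\|_\infty\le\tau_d(\alpha)=2\sum_{j>d}I_j(\Lambda)$. By (F3),
$$|\alpha_{d+1}|=\{2+o(1)\}\frac{(\Lambda/2)^{d+1}}{(d+1)!},\qquad\tau_{d+1}(\alpha)=o(|\alpha_{d+1}|).$$
So (F4) gives (2). Moreover $\|q_d-\alpha\|_\infty\le C\varepsilon_d$, so each Chebyshev coefficient of $q_d$ is within $2C\varepsilon_d$ of that of $\alpha$. Hence
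$$\sup_d\sum_{j\le d}b^j|(q_d)_j|<\infty\quad\text{for every fixed }b\ge1.\tag{7}$$

**The score.** By (F3) and (2),
$$\tau_{r-1}(\psi_a)\le C\frac{(\Lambda/4)^r}{r!}\le C'\min\{r2^{-r}\varepsilon_r,\ \varepsilon_{r-1}\}.\tag{8}$$

**The outcome link.** Let $\ell(x)=2\sigma(\Lambda x)-1=\tanh(\Lambda x/2)$. The function $\ell\{(\xi+1/\xi)/2\}$ is meromorphic for $\xi\ne0$, and its Laurent coefficients on the unit circle are $\ell_j/2$ for $j\ge1$. Its nearest poles outside that circle are simple and lie at $\pm i\rho$. Subtracting their principal parts gives
$$\ell_j=\{a+(-1)^ja'\}(i\rho)^{-j}+O(\rho_1^{-j}),$$
with $a,a'\ne0$ and $\rho_1>\rho$. Since $\ell$ is odd, $a'=-a$. Therefore
$$|\ell_j|\le C\rho^{-j},\qquad\mathcal E_r(\ell)\ge c\rho^{-r}.\tag{9}$$

## B Lemmas

**Lemma B.1.** *Let $P\sim P'$, with expectations $E$ and $E'$. Let $g(O)$ be bounded, and let $Q$ be a polynomial of total degree at most $r$ in finitely many additive functions. Then $E(gQ)=E'(gQ)$.*

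*Proof.* Each term in the expansion of $gQ$ is a bounded function of $O$ and at most $r$ coordinates of $U$. Some site records all of these. ∎

We denote this common value by $L[gQ]$, and evaluate it under whichever law is convenient.

**Lemma B.2.** *Let $P\sim P'$. Let $x,y$ be additive, with $|x|\le1$ almost surely under $P$ and $|y|\le1$ almost surely under $P'$. Put $\delta=x-y$ and $t=L[\delta^2]^{1/2}$, and let $|g(O)|\le1$.*

*(a) For every polynomial $f$ of degree at most $r$,*
$$|L[g\{f(x)-f(y)\}]|\le4t\sum_jj^4|f_j|.$$

*(b) Let $f$ be real analytic on $[-1,1]$ with $f'\ge c_f>0$, and let $g\ge0$. There is $r_0$, depending only on $f$, such that for $r\ge r_0$,*
$$L[g\delta\{f_{[r-1]}(x)-f_{[r-1]}(y)\}]\ge\tfrac14c_fL[g\delta^2].$$

*Proof.* For $H=\sum h_{ij}\mathsf T_i(x)\mathsf T_j(y)$, put $\|H\|_*=\sum|h_{ij}|$. This norm is submultiplicative because $2\mathsf T_i\mathsf T_j=\mathsf T_{i+j}+\mathsf T_{|i-j|}$. We first prove
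$$|L[g\delta H]|\le t\|H\|_*\quad\text{if }\deg H\le r-1,\tag{10}$$
$$|L[g\delta^2H]|\le L[g\delta^2]\,\|H\|_*\quad\text{if }\deg H\le r-2\text{ and }g\ge0.\tag{11}$$
It suffices to take $H=\mathsf T_i(x)\mathsf T_j(y)$, and by symmetry we may assume $j\le i$. Evaluate under $P$, where $|\mathsf T_i(x)|\le1$.

For (10), Cauchy–Schwarz gives the bound $t\{E\,\mathsf T_j(y)^2\}^{1/2}$. Since $2j\le r$, Lemma B.1 gives $E\,\mathsf T_j(y)^2=E'\,\mathsf T_j(y)^2\le1$.

For (11), Cauchy–Schwarz gives the bound $L[g\delta^2]^{1/2}[E\{g\delta^2\mathsf T_j(y)^2\}]^{1/2}$. Since $2j+2\le r$, the last expectation may be taken under $P'$, where it is at most $L[g\delta^2]$.

Now let $D_j=\{\mathsf T_j(x)-\mathsf T_j(y)\}/(x-y)$. This polynomial has degree $j-1$ and is bounded by $\|\mathsf T_j'\|_\infty=j^2$ on $[-1,1]^2$. It has at most $j^2$ coefficients, each at most $4j^2$ in modulus, so $\|D_j\|_*\le4j^4$. Part (a) follows from (10).

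For (b), the series $D_f=\sum_jf_jD_j$ converges in $\|\cdot\|_*$. On the square,
$$D_f(x,y)=\int_0^1f'\{y+s(x-y)\}\,ds\ge c_f.$$
Thus $(D_f-c_f/2)^{1/2}$ is infinitely differentiable there, and its Chebyshev series converges absolutely. Choose a partial sum $S$ with $\|D_f-c_f/2-S^2\|_*\le c_f/8$. For all sufficiently large $r$,
$$\sum_{j\le r-1}f_jD_j=c_f/2+S^2+H,$$
where $S^2$ and $H$ have degree at most $r-2$ and $\|H\|_*\le c_f/4$. Multiply by $g\delta^2$ and apply $L$. The term containing $S^2$ is nonnegative, and (11) bounds the term containing $H$. ∎

Call a finitely supported signed measure on $\mathbb R^{d+1}$ *null* if summing it over any one coordinate gives the zero measure.

**Lemma B.3.** *Let $f$ and $w>0$ be continuous on $[-1,1]$, let $d\ge1$, and let $0\le e'<e=\min_{\deg q\le d}\|w(f-q)\|_\infty$. There are a null measure $\nu$ on $\mathbb R^{d+1}$ and an affine function $x$, with $|x|\le1$ on the support of $\nu$, such that*
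$$\int\frac{d|\nu|}{w(x)}=1,\qquad\int f(x)\,d\nu>e'.$$

*Proof.* Take the points $x_0<\dots<x_{d+1}$ from (F1). Let $\lambda$ put mass $1/\prod_{j\ne i}(x_i-x_j)$ at $x_i$. These masses alternate in sign and annihilate polynomials of degree at most $d$. After changing the overall sign if necessary,
$$\int f\,d\lambda\Big/\int\frac{d|\lambda|}{w}=e.$$
This ratio is continuous in the points. We may therefore move them to a grid $\{-1+2k/J:0\le k\le J\}$, recomputing the masses, while keeping the ratio above $e'$.

Regard $\lambda$ as a function of $k\in\mathbb Z$. Its generating polynomial vanishes to order $d+1$ at $1$. Hence $\lambda=\nabla^{d+1}h$ for some $h$ supported in $\{0,\dots,J-d-1\}$, where $\nabla h(k)=h(k)-h(k-1)$. For an integer $M\ge2$, define on $\mathbb Z^{d+1}$
$$\nu=\nabla_0\nabla_1\cdots\nabla_d\big[h(u_0+\dots+u_d)\,\mathbf 1\{1\le u_1,\dots,u_d\le M\}\big],$$
where $\nabla_j$ acts on $u_j$. Sums over any coordinate telescope, so $\nu$ is null. On its support, $x=-1+2(u_0+\dots+u_d)/J$ lies in $[-1,1]$.

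For $(u_1,\dots,u_d)\in\{2,\dots,M\}^d$ we have $\nu(u)=\lambda(u_0+\dots+u_d)$. Only $O(M^{d-1})$ other values of $(u_1,\dots,u_d)$ carry mass, each with total variation at most $2^{d+1}\sum_k|h(k)|$. So the ratio for $\nu$ converges to the ratio for $\lambda$ as $M\to\infty$. Take $M$ large and rescale $\nu$. ∎

## C Proofs

### C.1 Proof of Theorem 1: upper bounds

Let $P\sim P'$, with targets $\mu$ and $\mu'$. We treat the six possible pairs of models. Where Lemma B.2(b) is used we assume $r\ge r_0$. Smaller $r$ are covered by enlarging $C$, since $W\le2$.

**Case 1: both laws in $\mathcal P_{\rm lin}$.** Let the outcome regressions be $v$ and $v'$. Evaluating under $P$ and $P'$ respectively,
$$L[A(Y-v)(v-v')]=0=L[A(Y-v')(v-v')].$$
Subtracting gives $E\{A(v-v')^2\}=0$. By (A3), $v=v'$ almost surely under $P$. Hence $\mu=Ev'=E'v'=\mu'$.

**Case 2: both laws in $\mathcal P_{\rm trt}$.** Write the propensity scores as $\sigma(\Lambda x)$ and $\sigma(\Lambda y)$, and use the notation of Lemma B.2. Put $\tau=\tau_{r-1}(\psi_0)=\tau_{r-1}(\psi_1)$.

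By (4), $E\{\delta\psi_A(x)\}=0$, so $|L[\delta\Psi_A(x)]|\le\tau t$. The same argument under $P'$ gives $|L[\delta\Psi_A(y)]|\le\tau t$. Apply Lemma B.2(b) with $(g,f)=(A,\psi_1)$ and $(1-A,\psi_0)$, and add the results:
$$ct^2\le L[\delta\{\Psi_A(x)-\Psi_A(y)\}]\le2\tau t.$$
By (8), $t\le Cr2^{-r}\varepsilon_r$. Next,
$$|\mu-L[AYq_r(x)]|=\big|E[m\{1-\sigma(\Lambda x)q_r(x)\}]\big|\le\varepsilon_r,$$
and likewise $|\mu'-L[AYq_r(y)]|\le\varepsilon_r$. Lemma B.2(a) and (7) give $|L[AY\{q_r(x)-q_r(y)\}]|\le Ct$. Thus $|\mu-\mu'|\le2\varepsilon_r+Cr2^{-r}\varepsilon_r$.

**Case 3: $P\in\mathcal P_{\rm trt}$ and $P'\in\mathcal P_{\rm lin}$.** Let $P$ have propensity score $\sigma(\Lambda x)$, and let $P'$ have outcome regression $v$. Put $\phi=v+Aq_{r-1}(x)(Y-v)$. Then $E\phi=E'\phi=\mu'$, so
$$|\mu'-\mu|=\big|E[\{\sigma(\Lambda x)q_{r-1}(x)-1\}(m-v)]\big|\le\varepsilon_{r-1}(1+E|v|)\le2\varepsilon_{r-1}.$$
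The last step uses $Ev^2=E'v^2\le1$.

**Case 4: both laws in $\mathcal P_{\rm bin}$.** Let the outcome regressions be $\ell(x)$ and $\ell(y)$, and put $\tau=\tau_{r-1}(\ell)\le C\rho^{-r}$. Evaluating under $P$ gives $|L[A\delta\{Y-\ell_{[r-1]}(x)\}]|\le\tau t$. Evaluating under $P'$ gives the same bound with $y$. Subtract and apply Lemma B.2(b) to obtain $cL[A\delta^2]\le2\tau t$.

Since $L[A\delta^2]\ge\sigma(-\Lambda)t^2$, we get $t\le C\tau$. By Lemma B.2(a),
$$|\mu-\mu'|\le2\tau+|L[\ell_{[r-1]}(x)-\ell_{[r-1]}(y)]|\le C\rho^{-r}.$$

**Case 5: $P\in\mathcal P_{\rm lin}$ and $P'\in\mathcal P_{\rm bin}$.** Let the outcome regressions be $v$ and $\ell(y)$, and put $h=\ell(y)-v$. With $\tau$ as in Case 4,
$$0=L[A(Y-v)\{\ell_{[r-1]}(y)-v\}]=E'[Ah\{\ell_{[r-1]}(y)-v\}]\ge E'(Ah^2)-\tau E'(A|h|).$$
Hence $E'(Ah^2)\le\tau^2$. Since $\mu=Ev=E'v$, we obtain $|\mu-\mu'|=|E'h|\le\tau\,\sigma(-\Lambda)^{-1/2}$.

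**Case 6: $P\in\mathcal P_{\rm trt}$ and $P'\in\mathcal P_{\rm bin}$.** Let $P$ have propensity score $1/\alpha(x)$, and let $P'$ have outcome regression $\ell(y)$. Replacing $r$ by $r-1$ if necessary, assume that $r$ is even. For $j\le r$ we have $|\mathsf T_j|\le\mathsf T_r+2$ on the whole real line. By Lemma B.1, $E|\mathsf T_j(y)|\le3$ and $E'|\mathsf T_j(x)|\le3$. Define
$$\phi=AY\alpha_{[r]}(x)+\ell_{[r]}(y)-A\sum_{i+j\le r}\alpha_i\ell_j\mathsf T_i(x)\mathsf T_j(y).$$
Then $E\phi=E'\phi$. Conditioning on $X$ under each law gives
$$E\phi-\mu=E\{AY(\alpha_{[r]}-\alpha)(x)\}+\sum_{j\le r}\ell_jE\{A\,\mathsf T_j(y)(\alpha-\alpha_{[r-j]})(x)\},$$
$$E'\phi-\mu'=E'\{(\ell_{[r]}-\ell)(y)\}+\sum_{i\le r}\alpha_iE'\{A\,\mathsf T_i(x)(\ell-\ell_{[r-i]})(y)\}.$$
Each right side has modulus at most $\tau_r(\alpha)+\tau_r(\ell)+3\sum_{i+j>r}|\alpha_i||\ell_j|$. This is at most $C\rho^{-r}$, by (9) and $\sum_i|\alpha_i|\rho^i<\infty$.

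The width of a union is the largest discrepancy over its pairs of models. The six cases therefore give all the upper bounds. ∎

### C.2 Proof of Theorem 1: lower bounds

Since the strength is $r$, some $r+1$ covariates are recorded together at no site. Relabel them $U_0,\dots,U_r$, and make all other covariates constant.

We specify a law by two finitely supported measures $M_a(du)=P(U\in du,A=a)$ and a function $m$. The outcome takes values $\pm1$, with conditional mean $m$ under treatment and $0$ under control. Two such laws satisfy $P\sim P'$ whenever their measures $M_0$, $M_1$ and $mM_1$ differ by null measures. An affine function agrees on a finite set with a bounded additive function, so it is an admissible predictor. Below, $s=d\nu/d|\nu|$.

**Part 2.** Apply Lemma B.3 with $d=r$, $w=\sigma(\Lambda x)$ and $f=1/w$. Take
$$M_1=|\nu|,\qquad M_0=(1/w-1)|\nu|,\qquad m=\pm s.$$
The total mass is one, and both laws have propensity score $w$. They are indistinguishable because $mM_1=\pm\nu$. Their targets are $\pm\int d\nu/w$. Letting $e'\uparrow\varepsilon_r$ gives $W\ge2\varepsilon_r$.

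**Part 3.** Apply the lemma with the same $w$ and $f$, with $d=r-1$, on the coordinates $U_1,\dots,U_r$. Let $M_1$ be the product of $|\nu|$ and the uniform law of $U_0\in\{\pm1\}$. For $0<\theta<1$, define
$$P:\quad M_1,\qquad M_0=(1/w-1)M_1,\qquad m=(U_0+\theta s)/2,$$
$$P':\quad M_1'=(1+\theta U_0s)M_1,\qquad M_0'=M_0,\qquad m'=U_0/2.\tag{12}$$
The measure $M_1'-M_1$ is null and $mM_1=m'M_1'$, so $P\sim P'$. Also $P\in\mathcal P_{\rm trt}$ and $P'\in\mathcal P_{\rm lin}$. Their targets are
$$\mu(P)=\frac\theta2\int\frac{d\nu}{w},\qquad\mu(P')=\frac\theta2\int d\nu=0.$$
Let $\theta\uparrow1$ and $e'\uparrow\varepsilon_{r-1}$.

**Part 4.** Apply the lemma with $d=r$, $w=1$ and $f=\ell$. With $\theta=1-e^{-\Lambda}$, take
$$M_1=|\nu|/2,\qquad M_0=(|\nu|\pm\theta\nu)/2,\qquad m=\ell(x).$$
The odds of control are $1\pm\theta s\in[e^{-\Lambda},e^\Lambda]$, so both laws lie in $\mathcal P_{\rm bin}$. They are indistinguishable, and their targets differ by $\theta\int\ell(x)\,d\nu$. Thus $W\ge\theta\mathcal E_r(\ell)\ge c\rho^{-r}$ by (9).

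Taking $m=s$ in this construction gives a difference of $\theta$, which proves the last assertion. ∎

### C.3 Proof of Theorem 2

Let $f(x)=1/F(\Lambda x)$. The construction for part 2, with $w=F(\Lambda x)$, gives $W_r\ge2F(-\Lambda)\mathcal E_r(f)$.

For the upper bound, let $P\sim P'$ have propensity scores $1/f(x)$ and $1/f(y)$, and put $\tau=\tau_{r-1}(f)$. Then $E[\delta\{Af(x)-1\}]=0=E'[\delta\{Af(y)-1\}]$, so
$$|L[A\delta\{f_{[r-1]}(x)-f_{[r-1]}(y)\}]|\le2\tau t.$$
Apply Lemma B.2(b) to $-f$, and use $L[A\delta^2]\ge F(-\Lambda)t^2$. For large $r$ this gives $t\le C_F\tau$.

Since $\mu=E\{AYf(x)\}$ and $\mu'=E'\{AYf(y)\}$, Lemma B.2(a) gives $|\mu-\mu'|\le2\tau+C_Ft$. Thus $W_r$ lies between constant multiples of $\mathcal E_r(f)$ and $\tau_{r-1}(f)$, and (F2) completes the proof. ∎

### C.4 Proof of Theorem 3

Expectations hold the fitted coefficients fixed. For a formal polynomial $Q$ in $z$, let $|Q|_1$ be the sum of the moduli of its coefficients. Then $|(\widehat L-E)[gQ]|\le\eta|Q|_1$ for $\deg Q\le r$ and $g\in\{1,A,AY\}$.

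The recurrence $\mathsf T_{j+1}(x)=2x\mathsf T_j(x)-\mathsf T_{j-1}(x)$ gives $|\mathsf T_j(\beta^\top z)|_1\le(1+2B)^j$ for $\beta\in\mathcal B$. By (F3) and (7), uniformly in $r$ and $D$,
$$|\Psi_a(\beta^\top z)|_1\le C,\qquad|q_{r-1}(\beta^\top z)|_1\le C.\tag{13}$$

*Treatment model.* Put $x^*=\beta^{*\top}z$, $\delta=\widehat x-x^*$ and $t=\|\delta\|$. Stationarity in (5) implies $\widehat L[\Psi_A(\widehat x)\delta]\le0$. By (8) and (13),
$$E\{\psi_A(\widehat x)\delta\}\le C\varepsilon_{r-1}t+C\eta\|\widehat\beta-\beta^*\|_1.$$
Since $\psi_a'\ge c$ on $[-1,1]$, the left side is at least $ct^2+E\{\psi_A(x^*)\delta\}$. By (4), this is at least $ct^2-Ca_\pi t$. Therefore
$$t^2\le C(\varepsilon_{r-1}+a_\pi)t+C\eta\|\widehat\beta-\beta^*\|_1.\tag{14}$$

*Outcome model.* Put $v^*=\gamma^{*\top}z$ and $t'=\|\widehat v-v^*\|$. Stationarity gives
$$E\{\pi(\widehat v-m)(\widehat v-v^*)\}\le C\eta\|\widehat\gamma-\gamma^*\|_1.$$
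The left side is at least $ct'^2-a_mt'$, so
$$t'^2\le Ca_mt'+C\eta\|\widehat\gamma-\gamma^*\|_1.\tag{15}$$

The $\ell_1$ norms in (14) and (15) are at most $2B$. Under the additional condition they are at most $\kappa t$ and $\kappa t'$. With $\chi=\sqrt\eta$ in the first case and $\chi=\kappa\eta$ in the second, we obtain
$$\|\pi-\sigma(\Lambda\widehat x)\|\le C(\varepsilon_{r-1}+a_\pi+\chi),\qquad\|m-\widehat v\|\le C(a_m+\chi).$$

*Global estimator.* By (13), replacing $\widehat L$ by $E$ in (6) changes its value by at most $C\eta$. The resulting expectation differs from $\mu(P)$ by
$$E[\{\pi q_{r-1}(\widehat x)-1\}(m-\widehat v)].$$
Since $|\widehat x|\le1$, we have $\|\pi q_{r-1}(\widehat x)-1\|\le\varepsilon_{r-1}+C\|\pi-\sigma(\Lambda\widehat x)\|$. Cauchy–Schwarz gives
$$|\widehat\mu_G-\mu(P)|\le C\eta+C(\varepsilon_{r-1}+a_\pi+\chi)(a_m+\chi).$$
When $\chi=\sqrt\eta$, the second term absorbs the first. ∎

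### C.5 Proof of Theorem 4

Use the covariates $U_0,\dots,U_r$ of Appendix C.2. It suffices to prove each term separately.

*First term.* Use (12) with $\theta=1/2$, $x=r^{-1}\sum_{j=1}^ru_j$, and the null measure
$$\nu(u)=\frac{\prod_{j=1}^r(-u_j/2)}{1+\cosh^r(\Lambda/r)},\qquad u\in\{\pm1\}^r.$$
With $1/w=1+e^{-\Lambda x}$, we have $\int d|\nu|/w=1$ and
$$\int\frac{d\nu}{w}=\frac{\sinh^r(\Lambda/r)}{1+\cosh^r(\Lambda/r)}\ge\frac{(\Lambda/r)^r}{1+e^\Lambda}.$$
The law $P$ has $a_\pi=0$, the law $P'$ has $a_m=0$, and both propensity scores are at least $\sigma(-\Lambda)/2$. The two laws generate identically distributed data, and their targets differ by $\frac14\int d\nu/w$. This proves the first term.

*Second term.* Let $U_1,\dots,U_r$ be independent with density $f(u)=2\cos^2(\boldsymbol\pi u)$ on $[-1/2,1/2]$. Then $\int\{(\sqrt f)'\}^2=\boldsymbol\pi^2$. Independently, let $(A,\xi)$ equal $(1,1)$, $(1,-1)$, $(0,1)$ and $(0,-1)$ with probabilities $1/4$, $1/4$, $3/8$ and $1/8$. For $0<t\le1/2$, set
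$$U_0=\frac1r\sum_{j=1}^rU_j+t\xi,\qquad m_\pm=\pm\frac12\Big(U_0-\frac1r\sum_{j=1}^rU_j\Big)=\pm\frac{t\xi}2,$$
and generate $Y$ as in Appendix C.2. Both laws have $a_m=0$ and $\pi\ge2/5$, so they lie in $\mathcal D$. Their targets are $\pm t/8$.

A site that omits $U_0$ sees the same distribution under both laws, because $\xi$ is symmetric among the treated. A site that omits some $U_j$ with $j\ge1$ sees a function of $(A,Y,U_j+rt\xi)$ and of the remaining independent covariates.

The two laws agree on $\{A=0\}$. On $\{A=1,Y=y\}$, the variable $U_j+rt\xi$ has subdensity
$$g_\pm=\tfrac18\{f_1+f_2\pm\tfrac12yt(f_1-f_2)\},\qquad f_1=f(\cdot-rt),\quad f_2=f(\cdot+rt).$$
The squared Hellinger distance for one record is therefore at most
$$\sum_y\int\frac{(g_+-g_-)^2}{g_++g_-}=\frac{t^2}8\int\frac{(f_1-f_2)^2}{f_1+f_2}\le\frac{t^2}4\int(\sqrt{f_1}-\sqrt{f_2})^2\le\boldsymbol\pi^2r^2t^4.$$
Take $t^2=1/(2\boldsymbol\pi r\sqrt N)$, which satisfies $t\le1/2$. Squared Hellinger distance is subadditive over independent records, so the two laws of the pooled data are within total variation distance $1/2$. Le Cam's two-point inequality gives worst-case risk at least $t/16$, which is a constant multiple of $r^{-1/2}N^{-1/4}$. ∎
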